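\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\square$\par\medskip}
\newcommand{\g}{\mathfrak g}
\newcommand{\s}{\mathfrak s}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathscr L}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Deciding the Expressivity of Uncontrollable\\ Pulse-Based Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble controllability makes a pulse-based quantum neural network a universal approximator, but it also produces barren plateaus. Identifying the uncontrollable models that remain expressive is an open problem. We study it for semisimple dynamics whose drift can be refocused. We first prove that mean-square universal approximation is equivalent to fitting all finite data sets outside a null set, if the dynamical Lie algebra is simple or if each Hamiltonian carries at most one of the $m$ input variables. In the latter case, when no simple factor sees a rescaled copy of the data, a single set of $2^m$ inputs suffices. This gives the exact minimal loss for every target and an algorithm that decides expressivity. We then settle a conjecture of Tao, Wang and Wu. It fails for one qubit with two inputs, but it holds in mean square for univariate models of the above kind whose observable lies in the Lie algebra. Finally, we show that no general criterion exists. Once $x$ and $x/2$ share drive lines, expressivity is undecidable, both in mean square and in the uniform norm, even for one fixed Hamiltonian of 85 uncoupled qubits.
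\end{abstract}

\section{Introduction}

Quantum machine learning on near-term devices relies mostly on parametrized evolutions known as quantum neural networks (QNNs). In gate-based QNNs, repeated uploading of the data supplies the nonlinearity, and Fourier analysis describes the resulting functions~\cite{perez,schuld,yu}. Pulse-based QNNs train the control fields themselves. Tao, Hu and Wu~\cite{source} viewed these models as continuous limits of data re-uploading, and showed that they approximate arbitrary functions when the system is ensemble controllable~\cite{likhaneja,zhangli}.

That condition is too strong for large devices, because controllable systems have barren plateaus~\cite{larocca}. When the observable lies in the dynamical Lie algebra, the variance of the output is governed by the inverse dimensions of the simple factors of that algebra~\cite{ragone,fontana}. One therefore wants a small algebra, and Ref.~\cite{source} closes by asking for a systematic way to find models that are expressive without being controllable.

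Two later papers approached this question through the Fliess--Dyson expansion of the output~\cite{taowu,taowangwu}. They proposed, as a necessary condition, that every monomial in the data should occur in the expansion. Tao, Wang and Wu conjectured that this is also sufficient if the pulses are unrestricted and the output has a trainable scale factor~\cite{taowangwu}. To our knowledge, no necessary and sufficient condition has been available for uncontrollable models.

Another natural approach is to test the model on finite data sets, where the control problem is finite-dimensional. For classical continuous-depth networks, however, neither of interpolation and approximation implies the other in general~\cite{cheng}. Even where they agree, infinitely many data sets have to be examined. Undecidability is known for quantum problems in which operations are chosen from a finite list~\cite{wolf,bondar}, whereas controllability with freely shaped pulses is decided by a rank computation. One might thus expect expressivity to have a similar test.

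In this paper we show when such a test exists and what destroys it. The key question is whether the dynamics at one input determines part of the dynamics at another. We prove that interpolation and mean-square approximation coincide for two broad classes of models, without assuming controllability. If inputs are tied together only by sign changes, this leads to a finite test. If they are tied together by a dilation, the model can simulate an automaton along the sequence $x,2x,4x,\dots$, and no algorithm decides expressivity.

Section~\ref{sec:model} describes the models and shows how pulses can act selectively on different inputs. Section~\ref{sec:criterion} derives the necessary and sufficient conditions. Section~\ref{sec:conjecture} applies them to the conjecture of Ref.~\cite{taowangwu}, and Section~\ref{sec:undecidable} proves undecidability. Section~\ref{sec:conclusion} discusses what remains open.

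\section{From finite data sets to ensembles}\label{sec:model}

Let the input $x$ range over $\X=[-1,1]^m$, and consider the system
\begin{equation}\label{eq:model}
\dot U(t;x)=\Big[A_0(x)+\sum_{k=1}^p\theta_k(t)A_k(x)\Big]U(t;x),\qquad U(0;x)=I.
\end{equation}
Here $A_k=-iH_k$, and the $H_k(x)$ are traceless Hermitian $d\times d$ matrices that are affine in $x$. A pulse $\Theta=(\theta_1,\dots,\theta_p)$ is piecewise constant, with arbitrary amplitudes and duration $T$. The output is
\[
f_\Theta(x)=h(U(T;x)),\qquad h(U)=\bra{\psi_0}U^\dagger MU\ket{\psi_0}.
\]
In Ref.~\cite{source} the data enter through the drift $A_0$, and in Ref.~\cite{taowangwu} they multiply some of the controls.

Let $\Lambda=[\lambda_{\min},\lambda_{\max}]$ be the interval between the extreme eigenvalues of $M$, which we assume distinct. The model is \emph{expressive} if every continuous $f:\X\to\Lambda$ is a limit of outputs in $L^2(\X)$. This is the norm of the mean squared loss used in Refs.~\cite{source,taowu,taowangwu}. The model is \emph{uniformly expressive} if the limits can be taken uniformly. It is \emph{expressive with gain} if the functions $\theta_0f_\Theta$, $\theta_0\in\mathbb R$, are dense in $L^2(\X)$.

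Let $\LL$ be the real Lie algebra of matrix polynomials generated by $A_0,\dots,A_p$, and put $\g(x)=\{a(x):a\in\LL\}$. We assume the following throughout.
\begin{itemize}
\item[(A1)] The algebra $\g(x)$ is semisimple for almost every $x$.
\item[(A2)] The drift can be refocused: $\int_K gA_0(x)g^\dagger\,dg=0$ for all $x$, where $K$ is the closed group generated by the controls that do not depend on $x$.
\end{itemize}
Condition (A2) is automatic when there is no drift. Both conditions hold when the data-independent controls generate $su(d)$.

We call the model \emph{separately encoded} if
\[
A_k(x)=x_{j(k)}B_k,\qquad x_0:=1,
\]
with constant matrices $B_k$, and every variable actually occurs. This is the form of the models in Ref.~\cite{taowangwu} and of the univariate models in Ref.~\cite{source}. On the set $\X^*$ of inputs with no zero coordinate, $\g(x)$ is then the dynamical Lie algebra $\g=\{B_0,\dots,B_p\}_{LA}$.

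\subsection{Finitely many inputs}

Let $Z$ be a finite set of inputs at which $\g(x)$ is semisimple, and put $\g(Z)=\{(a(x))_{x\in Z}:a\in\LL\}$. This compact Lie algebra has no center, so it is semisimple and its connected group $G(Z)\subset U(d)^Z$ is compact. The propagators, restricted to $Z$, are dense in $G(Z)$, because a closed subsemigroup of a compact group is a subgroup. Hence the label vectors that can be fitted to arbitrary accuracy form the compact set
\[
R(Z)=\{(h(U_x))_{x\in Z}:U\in G(Z)\}\subset\Lambda^Z .
\]

Projecting $a(x)$ onto a simple ideal of $\g(x)$ is a homomorphism of $\LL$ whose kernel $\mathfrak m$ is a maximal ideal. We say that two inputs are \emph{linked} if they share such a kernel. The kernels arising from $Z$ map to maximal ideals of $\g(Z)$ with zero intersection. By semisimplicity, $\g(Z)\cong\bigoplus\LL/\mathfrak m$, with one summand for each distinct kernel. Consequently,
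\begin{equation}\label{eq:product}
R(Z_1\cup\dots\cup Z_n)=R(Z_1)\times\dots\times R(Z_n)
\end{equation}
whenever there is no link between different parts.

In a separately encoded model, multiplying the inputs coordinatewise by a vector $t$ with nonzero entries only rescales the generators. Identifying $x$ with $tx$, we obtain
\begin{equation}\label{eq:scaling}
R(tZ)=R(Z)\qquad(Z,\ tZ\subset\X^*).
\end{equation}

\subsection{A continuum of inputs}

Let $\mathcal G$ be the $L^2$ closure of the propagators $U(T;\cdot)$, which is closed under products. Let $V$ be the $L^2$ closure of $\LL$. For a simple ideal $\s$ of $\g(x)$, write $a(x)^\s$ for the component of $a(x)$ in $\s$, and define the bounded functions
\[
\kappa_{ab}(x,\s)=\frac{\tr_\s\big(\ad a(x)\,\ad b(x)\big)}{\dim\s},\qquad a,b\in\LL .
\]
Note that $\kappa_{aa}(x,\s)\le0$, with equality exactly when $a(x)^\s=0$.

The first part of the next lemma is the usual saturation argument of geometric control~\cite{jurdjevic,likhaneja}. The second part replaces ensemble controllability in what follows.

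\begin{lemma}\label{lem:cutoff}
(a) If $F\in V$, then $e^F\in\mathcal G$. If $F\in\LL$, then $e^F$ is a uniform limit of propagators.

(b) Let $\kappa$ be a finite list of the functions $\kappa_{ab}$, let $\chi$ be a bounded real Borel function, and let $c\in\LL$. Then $x\mapsto\sum_\s\chi(\kappa(x,\s))\,c(x)^\s$ belongs to $V$.
\end{lemma}

\begin{proof}
(a) Let $W$ consist of those $F\in L^2(\X,u(d))$ with $e^{tF}\in\mathcal G$ for all $t\ge0$. The inequality $\|e^F-e^{F'}\|\le\|F-F'\|$ shows that $W$ is closed. Trotter's formula and dominated convergence show that it is a convex cone. It contains $A_0+\theta A_k$ for every real $\theta$ and $k\ge1$, hence also $A_0$ and $\pm A_k$.

It follows that $K\subset\mathcal G$, so $W$ contains the orbit $\{gA_0g^\dagger:g\in K\}$. By (A2), a linear functional that is nonnegative on this orbit vanishes on it. The closed convex cone generated by the orbit is therefore its finite-dimensional linear span, and $-A_0\in W$.

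The closed subspace $W\cap(-W)$ thus contains every $A_k$. It is invariant under conjugation by $e^{tA_k}$ and, on differentiating, under $\ad A_k$. Hence it contains $\LL$ and $V$. The same argument applies to continuous $F$ with the uniform norm.

(b) Let $\mathcal A$ be the algebra of bounded fields of operators $D(x)\in\mathrm{End}\,\g(x)$ that map $V$ into $V$. It contains the identity and $\ad\LL$, and it is closed under bounded pointwise limits. It is preserved by
\[
\Phi(D)=D+\epsilon\sum_{k=0}^p[\ad A_k,[\ad A_k,D]].
\]
On $\mathrm{End}\,\s$, each map $[\ad A_k(x),\cdot\,]$ is skew-symmetric for the Hilbert--Schmidt product. For a small $\epsilon>0$ independent of $x$ and $\s$, the map $\Phi$ is therefore symmetric with spectrum in $[0,1]$. Its fixed points are the operators commuting with $\ad\s$. These are the scalars, because $\s\otimes\mathbb C$ is simple.

Thus $\Phi^n(\ad a\,\ad b)$ converges boundedly to the field that multiplies each $\s$ by $\kappa_{ab}(x,\s)$. So $\mathcal A$ contains multiplication by $\chi(\kappa)$ for every polynomial $\chi$. The Weierstrass theorem and closure under bounded pointwise limits extend this to all bounded Borel $\chi$.
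\end{proof}

\section{Finite data sets for the expressivity of pulse-based models}\label{sec:criterion}

We can now pass from data fitting to function approximation.

\begin{theorem}\label{thm:interpolation}
Suppose that (i) $\g(x)$ is simple for almost every $x$, or (ii) the model is separately encoded. Then the model is expressive if and only if there is a null set $N$ such that
\begin{equation}\label{eq:fit}
R(Z)=\Lambda^Z\quad\text{for every finite }Z\subset\X\setminus N .
\end{equation}
In case (i) it suffices to consider $|Z|\le1+\max_x\dim\g(x)$. In case (ii) one can take $N=\X\setminus\X^*$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Take a countable dense family of continuous targets. Each is an almost-everywhere limit of outputs. Let $N$ contain all the exceptional sets and the points where (A1) fails. If $Z$ avoids $N$, the closed set $R(Z)$ contains the restrictions of all these targets, and so equals $\Lambda^Z$. In case (ii), any finite $Z\subset\X^*$ has $tZ\cap N=\emptyset$ for almost every $t\in(0,1)^m$, and \eqref{eq:scaling} gives $R(Z)=\Lambda^Z$.

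\smallskip
\emph{Sufficiency in case (i).} Enlarge $N$ so that $\g(x)$ is simple outside it, and fix a continuous target $f$. Let $\kappa(x)$ list the numbers $\kappa_{ab}(x,\g(x))$, where $a,b$ are nested commutators of the $A_k$ of length at most $2d^2$. This is a measurable function. These commutators span $\g(\{x,y\})$ for any $x,y$, since their span grows strictly with the length until it stabilizes. Hence $\kappa(x)=\kappa(y)$ implies that every $\kappa_{aa}$, $a\in\LL$, agrees at $x$ and $y$.

On a level set $C\subset\X\setminus N$ of $\kappa$, the evaluation maps therefore have a common kernel $\mathfrak m$. They define representations $\rho_x$ of the compact simply connected group $\widehat G$ with Lie algebra $\LL/\mathfrak m$. By \eqref{eq:fit}, the closed sets
\[
\{g\in\widehat G:h(\rho_x(g))=f(x)\},\qquad x\in C,
\]
have the finite intersection property, and hence a common point. The exponential map of $\widehat G$ is onto, so some $a_C\in\LL$ satisfies $h(e^{a_C(x)})=f(x)$ on all of $C$.

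Given $\eta>0$, Lusin's theorem provides a compact $E\subset\X\setminus N$ with $|\X\setminus E|<\eta$ on which $\kappa$ is continuous. The set
\[
\{x\in E:|h(e^{a_C(x)})-f(x)|\ge\eta\}
\]
has a compact image under $\kappa$ that misses the point $\kappa(C)$. Finitely many complements of these images cover $\kappa(E)$. We obtain a finite Borel partition $\{Y_i\}$ of $\kappa(E)$ and elements $a_i\in\LL$ such that $F=\sum_i1_{Y_i}(\kappa)a_i$ satisfies $|h(e^F)-f|<\eta$ on $E$. Lemma~\ref{lem:cutoff} gives $e^F\in\mathcal G$. Since $h$ is bounded and Lipschitz, $f$ is an $L^2$ limit of outputs.

For the bound on $|Z|$, put $q=\max\dim\g(x)$ and note that linking is now an equivalence relation. If $Z$ consists of $q+1$ linked inputs, then $\dim G(Z)\le q$, so $R(Z)$ has measure zero. Thus \eqref{eq:fit} for $|Z|\le q+1$ forces every class in $\X\setminus N$ to have at most $q$ elements. The general case follows from \eqref{eq:product}.

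\smallskip
\emph{Sufficiency in case (ii).} We prove a stronger statement.
\begin{itemize}
\item[($*$)] If $f$ is bounded, continuous almost everywhere, and $f|_Z\in R(Z)$ for every finite $Z\subset\X^*$, then $f$ is an $L^2$ limit of outputs.
\end{itemize}
The idea is to round the input to finitely many values, in the same way in all simple factors. When $j(k)\ge1$ and $B_k^\s\ne0$, we have $\kappa_{A_kA_k}(x,\s)=-c_{k\s}^2x_{j(k)}^2$ with $c_{k\s}>0$. Let $\Gamma$ consist of $0$ and the numbers $\log c_{k\s}$. Given $\eta>0$, we construct a Borel function $\omega:\mathbb R\to(-\eta,0]$ and a set $E\subset\X^*$ with $|\X\setminus E|<\eta$ such that, for $s=\log|x_j|$, $x\in E$ and $1\le j\le m$,
\begin{equation}\label{eq:round}
\omega(s+\gamma)=\omega(s)\ \ (\gamma\in\Gamma),\qquad s+\omega(s)\ \text{lies in a fixed finite set}.
\end{equation}

We use correlated sampling, as in Ref.~\cite{broder}. The additive group generated by $\Gamma$ is isomorphic to some $\mathbb Z^r$. Let $Y$ be a large box in it, and put $Y^-=\{v:v+\Gamma\subset Y\}$ and $Y^+=Y-\Gamma$. The ratio $|Y^-|/|Y^+|$ can be made arbitrarily close to $1$. Choose $0<\delta<\eta$ smaller than all gaps between points of $Y\subset\mathbb R$. For large $L$, draw $z_1,z_2,\dots$ independently and uniformly from a bounded interval containing $[-L,0]-Y^+-[0,\delta)$. For each $s$, take the first $n$ for which
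\[
s-z_n=v+\tau\quad\text{with }v\in Y,\ 0\le\tau<\delta,
\]
and set $\omega(s)=-\tau$. If there is no such $n$, set $\omega(s)=0$.

Fix $s\in[-L,0]$. The first of the points $s-z_n$ to fall in $Y^++[0,\delta)$ is uniform on that set. With probability at least $|Y^-|/|Y^+|$ it lies in $Y^-+[0,\delta)$, and then the same $n$ and $\tau$ are selected for all $s+\gamma$. By Fubini's theorem, some realization has this property for all coordinates of $x$ outside a set of small measure. There $s+\omega(s)=z_n+v$ takes countably many values. Discarding another small set gives \eqref{eq:round}.

Now put $\pi(x)_j=x_je^{\omega(\log|x_j|)}$. Set $\widetilde A_k=A_k$ if $j(k)=0$, and otherwise
\[
\widetilde A_k(x)=\sum_{\s:\,B_k^\s\ne0}\exp\big[\omega\big(\log(c_{k\s}|x_{j(k)}|)\big)\big]A_k(x)^\s .
\]
Lemma~\ref{lem:cutoff}(b) gives $\widetilde A_k\in V$, and \eqref{eq:round} gives $\widetilde A_k(x)=A_k(\pi(x))$ on $E$. Choose a pulse with $|f_\Theta-f|<\eta$ on the finite set $\pi(E)\subset\X^*$. Replacing $A_k$ by $\widetilde A_k$ in each of its subpulses gives an element of $\mathcal G$ whose output on $E$ is $f_\Theta\circ\pi$. Since $\|\pi(x)-x\|_\infty\le\eta$, these outputs converge to $f$ in $L^2$ as $\eta\to0$.
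\end{proof}

Theorem~\ref{thm:interpolation} still involves infinitely many data sets. Call a separately encoded model \emph{scale-rigid} if linked inputs $x,y\in\X^*$ always satisfy $|x_j|=|y_j|$ for all $j$. Equivalently, whenever an isomorphism $\s\to\s'$ between simple ideals of $\g$ sends every $B_k^\s$ to $t_{j(k)}B_k^{\s'}$, with $t_0=1$ and $t_j\neq0$, all $|t_j|$ equal $1$. This is automatic if $\g$ is simple, because automorphisms preserve the Killing form.

Let $S=\{\pm1\}^m$ be the set of corners of $\X$. Write $R=R(S)$ and $f^S(x)=(f(sx))_{s\in S}$.

\begin{theorem}\label{thm:test}
For a scale-rigid model and every $f\in L^2(\X)$,
\begin{equation}\label{eq:loss}
\inf_\Theta\int_\X|f_\Theta-f|^2\,dx=\int_{[0,1]^m}\dist\big(f^S(x),R\big)^2\,dx .
\end{equation}
The model is expressive if and only if $R=\Lambda^S$. It is expressive with gain if and only if, for every $\epsilon>0$, some multiple $\theta_0R$ comes within $\epsilon$ of every point of the unit ball of $\mathbb R^S$. Both properties are decidable when the $B_k$, $M$ and $\psi_0$ have algebraic entries.
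\end{theorem}

\begin{proof}
By \eqref{eq:scaling}, $f_\Theta^S(x)\in R$ on $\X^*$, which gives ``$\ge$''. Both sides of \eqref{eq:loss} are continuous in $f$, so for the converse we may assume that $f^S$ is a step function on a grid of boxes in $(0,1]^m$. Define $\tilde f$ by replacing each value of $f^S$ with a nearest point of $R$. A finite $Z\subset\X^*$ lies in a finite union of orbits $Sx$, and distinct orbits are not linked. Hence $\tilde f|_Z\in R(Z)$ by \eqref{eq:product} and \eqref{eq:scaling}. By ($*$), $\tilde f$ is a limit of outputs, which proves \eqref{eq:loss}.

The first criterion follows from \eqref{eq:loss} and Theorem~\ref{thm:interpolation}. For the second, note that \eqref{eq:loss} holds with $\theta_0f_\Theta$ and $\theta_0R$ in place of $f_\Theta$ and $R$. The stated condition thus allows every bounded target to be approximated, after rescaling. Conversely, approximating a step function $f^S$ whose values form a finite $\epsilon/2$-net of the ball forces some $\theta_0R$ to come within $\epsilon/2$ of each net point.

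Finally, $\g(S)$ is computed by taking commutators. Its complexification is semisimple, hence algebraic. De Graaf's algorithm computes defining equations of the connected algebraic matrix group with a given algebraic Lie algebra~\cite{degraaf}, and the unitary elements of this group form $G(S)$. Thus $R$ is a computable semialgebraic set. Both criteria are first-order sentences over the reals, which are decidable~\cite{tarski}.
\end{proof}

Often the answer can be read off from the symmetries. Let $S_0$ be the group of $s\in S$ for which $B_k\mapsto s_{j(k)}B_k$, with $s_0=1$, extends to an automorphism of $\g$.

\begin{corollary}\label{cor:symmetry}
Consider a separately encoded model.

(a) If it is expressive, or expressive with gain, then $\dim\g\ge|S_0|$.

(b) If $\g$ is simple and $S_0$ is trivial, it is expressive exactly when the orbit $e^{\g}\ket{\psi_0}$ meets both extreme eigenspaces of $M$. It is expressive with gain exactly when $h$ takes both signs on $e^\g$.
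\end{corollary}

\begin{proof}
(a) We have $\g(S_0)\cong\g$. If $\dim\g<|S_0|$, the semialgebraic set $R(S_0)$ lies in the zero set of a nonzero polynomial, of some degree $n$. Every $\theta_0R(S_0)$ then lies in the zero set of a polynomial of degree at most $n$ with unit coefficient vector. By \eqref{eq:scaling} and compactness, for any $L^2$ limit $f$ of scaled outputs, one such polynomial vanishes on $(f(sx))_{s\in S_0}$ almost everywhere. This fails for a step function whose value vectors run through a product grid in $\Lambda^{S_0}$ with $n+1$ points per side.

(b) The corners are pairwise unlinked, so $R=h(e^\g)^S$, and $h(e^\g)$ is a compact interval. Apply Theorem~\ref{thm:test}.
\end{proof}

For example, suppose that the generators are Pauli strings of which no nonempty subset has a scalar product. Conjugation by Pauli strings then realizes every sign change, so expressivity requires $\dim\g\ge2^m$.

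\begin{remark}\rm
Theorem~\ref{thm:interpolation} can fail if neither (i) nor (ii) holds. The obstruction is the one behind the Banach--Tarski paradox~\cite{wagon}. Let $m=3$ and let $a,b\in SO(3)$ generate a free group. For each $g\in\{a,b\}$, drive two qubits with drifts $x\cdot\sigma$ and $(g^{-1}x)\cdot\sigma$ by common $\sigma_{\rm x},\sigma_{\rm y}$ controls, starting from $\ket0$. Read the outcome of the qubit with drift $y\cdot\sigma$ as an orientation of the edge $\{y,gy\}$, which points away from $y$ with probability $q_g(y)$. Let $\Pi$ project onto the outcomes with at least three edges leaving $x$. Take $M=\sigma_{\rm z}\otimes\Pi$, where $\sigma_{\rm z}$ acts on a fifth, separately driven qubit with drift $x\cdot\sigma$.

Off a null set, the edges form $4$-regular trees. Orient each tree away from a root. Distinct drift vectors or distinct drives give distinct kernels $\mathfrak m$, so any finitely many orientations can be realized, together with any labels. Thus \eqref{eq:fit} holds. However, the expected number of edges leaving $x$ is $\sum_g[q_g(x)+1-q_g(g^{-1}x)]$, whose mean over the unit ball is $2$. Every output has mean at most $2/3$ there, so the constant $1$ cannot be approximated.
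\end{remark}

As an illustration, take the qubit $H=x\sigma_{\rm z}+\theta(t)\sigma_{\rm x}$. Ref.~\cite{source} presents it as an uncontrollable model that loses expressivity for the readouts considered there. Let $M=n\cdot\sigma$ with $|n|=1$, let $r$ be the initial Bloch vector, and let a prime denote the action of $\mathrm{diag}(1,-1,-1)$. Since $U(T;-x)=\sigma_{\rm x}U(T;x)\sigma_{\rm x}$,
\[
R=\{(n\cdot Or,\ n'\cdot Or'):O\in SO(3)\}.
\]
The points $(1,\pm1)$ require $r\cdot r'=\pm n\cdot n'$, so both can occur only if $r\perp r'$ and $n\perp n'$. In that case $R$ consists of the pairs $(O_{11},O_{22})$ in suitable frames. Products of rotations about the second and first axes give every $(\cos\alpha,\cos\beta)$. Hence this model is expressive \emph{if and only if $r_{\rm x}^2=n_{\rm x}^2=1/2$}: the state and the observable must both be tilted by $45^\circ$ from the control axis. Even then it is not uniformly expressive, since $f_\Theta(0)$ is confined to an interval of length $1$.

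\section{The sufficiency of the Dyson-series condition}\label{sec:conjecture}

For a separately encoded model and $\nu\in\mathbb N^m$, let $\mathcal S_\nu$ be the set of operators $\ad B_{k_1}\cdots\ad B_{k_n}M$, $n\ge0$, with $x_{j(k_1)}\cdots x_{j(k_n)}=x^\nu$. The condition of Refs.~\cite{taowu,taowangwu} is
\begin{equation}\label{eq:dyson}
\bra{\psi_0}\mathcal S_\nu\ket{\psi_0}\ne\{0\}\qquad\text{for every }\nu .
\end{equation}
The conjecture of Ref.~\cite{taowangwu} is that \eqref{eq:dyson} implies expressivity with gain when all pulses are unrestricted. The case that matters for trainability is $iM\in\g$.

\begin{theorem}\label{thm:conjecture}
(a) A univariate scale-rigid model with $iM\in\g$ is expressive with gain if and only if $\bra{\psi_0}\mathcal S_\nu\ket{\psi_0}\ne\{0\}$ for at least one even and at least one odd $\nu$. In particular, \eqref{eq:dyson} is sufficient.

(b) There is a driftless single-qubit model with $m=2$ and $iM\in\g$ that satisfies \eqref{eq:dyson} but is not expressive with gain.
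\end{theorem}

Part (a) rests on a fact about eigenfunctions. It refines, in the analytic simply connected setting, Gichev's theorem that two Laplace eigenfunctions with the same nonzero eigenvalue have a common zero when $H^1=0$~\cite{gichev}.

\begin{lemma}\label{lem:eigen}
Let $\varphi_1,\varphi_2$ be linearly independent real-analytic functions with $\Delta\varphi_i=-\varphi_i$ on a closed, connected, simply connected analytic Riemannian manifold. Then on every ray from the origin, $F=\varphi_1+i\varphi_2$ takes nonzero values arbitrarily close to $0$.
\end{lemma}

\begin{proof}
Otherwise, after multiplication by a phase, $F$ omits an interval $(-r,0)$. For $0<t<r$, write $F+t=\rho_te^{i\vartheta_t}$ with $\rho_t>0$. By simple connectivity, $\vartheta_t$ can be chosen smooth jointly in the point and in $t$. At each point, $F+t$ moves along a line segment that misses $0$, so its argument changes by at most $\pi$. Hence $\vartheta_t$ is bounded uniformly in $t$. The vector field
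\[
J_t=\rho_t^2\nabla\vartheta_t=\operatorname{Im}\big((\overline F+t)\nabla F\big)
\]
has divergence $-t\operatorname{Im}F$. Integration by parts gives
\[
\int\rho_t^{-2}|J_t|^2=\int J_t\cdot\nabla\vartheta_t=t\int\vartheta_t\operatorname{Im}F\longrightarrow0\qquad(t\to0).
\]
As $\rho_t$ is bounded above, $J_0=\varphi_1\nabla\varphi_2-\varphi_2\nabla\varphi_1$ vanishes. So $\varphi_2/\varphi_1$ is constant on some open set, and analyticity contradicts independence.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:conjecture}:}
(a) The set $R$ is the joint range of $\varphi_\pm(U)=h(U_{\pm1})$ on $G(S)$. Consider the products $U(x)=e^{t_1A_{k_1}(x)}\cdots e^{t_nA_{k_n}(x)}$, whose restrictions to $S$ are dense in $G(S)$. Up to nonzero constants, the Taylor coefficients of $h(U(x))$ in $(t_1,\dots,t_n)$ have the form $x^\nu\bra{\psi_0}Y\ket{\psi_0}$ with $Y\in\mathcal S_\nu$, and every such $Y$ occurs for some product. Thus all odd expectations vanish exactly when $\varphi_+=\varphi_-$, and all even ones vanish exactly when $\varphi_+=-\varphi_-$. In either case $R$ lies in a line, and the model is not expressive with gain.

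Suppose that neither identity holds. By \eqref{eq:scaling} with $t=-1$, the set $R$ is symmetric under exchanging the coordinates. The only lines through $0$ with this symmetry are the two diagonals, so $\varphi_+$ and $\varphi_-$ are linearly independent.

Lift these functions to the compact universal cover of $G(S)$, with the metric given by minus the Killing form. Let $(\xi_\alpha^+,\xi_\alpha^-)$ be an orthonormal basis of $\g(S)$. Each projection $\g(S)\to\g$ kills some simple ideals and maps the sum of the others isomorphically. Therefore $\sum_\alpha(\ad\xi_\alpha^\pm)^2$ is the Casimir operator of $\g$, which equals $-1$ on $\g$ in this normalization. Since $iM\in\g$,
\[
\Delta\varphi_\pm(U)=\bra{\psi_0}U_{\pm1}^\dagger\sum_\alpha[\xi^\pm_\alpha,[\xi^\pm_\alpha,M]]\,U_{\pm1}\ket{\psi_0}=-\varphi_\pm(U).
\]

By Lemma~\ref{lem:eigen}, $R$ accumulates at $0$ along every ray. Being closed and semialgebraic, it contains an initial segment of every ray. Every finite subset of $\mathbb R^2$ thus lies in $\theta_0R$ for large $\theta_0$, and Theorem~\ref{thm:test} applies.

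(b) Take
\[
H=\theta_1(t)x_1\sigma_{\rm x}+\theta_2(t)x_2\sigma_{\rm y},\qquad M=\sigma_{\rm x}+\sigma_{\rm y}+\sigma_{\rm z},
\]
with initial Bloch vector $r=(2,3,6)/7$. Up to a nonzero factor, the Pauli coefficient vector of $(\ad B_2)^{\nu_2}(\ad B_1)^{\nu_1}M$ is $(1,1,1)$ if $\nu=0$. It is $(0,1,\pm1)$ if only $\nu_1$ is positive, $(1,0,\pm1)$ if only $\nu_2$ is positive, and $(1,0,0)$ or $(0,0,1)$ if both are. None of these is orthogonal to $r$, so \eqref{eq:dyson} holds. But conjugation by the Pauli matrices gives $|S_0|=4>3=\dim\g$, and Corollary~\ref{cor:symmetry}(a) applies.\hfill$\square$

\section{Undecidability with rescaled copies of the data}\label{sec:undecidable}

We now drop scale rigidity. Consider uncoupled qubits, where qubit $j$ has detuning $\gamma_jx$ and is attached to a drive line $l(j)$:
\begin{equation}\label{eq:lines}
H=\sum_j\Big[\gamma_jx\,\sigma_{\rm z}^{(j)}+\theta_1^{l(j)}(t)\,\sigma_{\rm x}^{(j)}+\theta_2^{l(j)}(t)\,\sigma_{\rm y}^{(j)}\Big].
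\end{equation}
Each summand is the basic single-qubit model of Ref.~\cite{source}. The system is separately encoded and satisfies (A1) and (A2).

\begin{theorem}\label{thm:undecidable}
(a) There are a fixed Hamiltonian \eqref{eq:lines} on 85 qubits, with $\gamma_j\in\{1,\frac12\}$, and a fixed computational basis state $\psi_0$ with the following property. No algorithm decides, given a rational matrix $M$ with $\Lambda=[-1,1]$, whether the model is expressive. This remains true under the promise that it is either uniformly expressive or not even expressive in mean square.

(b) Expressivity with gain is undecidable for models \eqref{eq:lines} with $\gamma_j\in\{1,2,3\}$ and diagonal rational $M$, when the Hamiltonian is part of the input.
\end{theorem}

Both proofs use the following observation. A qubit on line $l$ with detuning $y$ has a propagator $U_l(y)\in SU(2)$ that depends only on $l$ and $y$. Define its population by $q_l(y)=|\bra0U_l(y)\ket0|^2$.

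Repeated commutators of the drift with the $\sigma_{\rm y}$ control of line $l$ (for even $n$) or its $\sigma_{\rm x}$ control (for odd $n$) produce $-i\sum_{l(j)=l}(\gamma_jx)^n\sigma_{\rm y}^{(j)}$. Hence $\LL$ contains
\[
-i\sum_jp_{l(j)}(\gamma_jx)\,\sigma_{\rm y}^{(j)}
\]
for arbitrary real polynomials $p_l$. The exponential of this element has populations $\cos^2p_l(y)$. By Lemma~\ref{lem:cutoff}(a), arbitrary $[0,1]$-valued profiles $q_l$ can therefore be approximated on all lines simultaneously. The approximation is uniform for continuous profiles and in $L^2$ for measurable ones.

\subsection{A fixed device with a variable observable}

We use the following theorem of Rote~\cite[Theorem~1(c)]{rote}, which sharpens a classical result on probabilistic automata. Given rational column-stochastic $18\times18$ matrices $P_0,P_1$, a rational probability vector $b$ and a coordinate vector $\ell$, it is undecidable whether
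\begin{equation}\label{eq:pfa}
\ell\cdot P_wb\le\lambda:=\tfrac1{18}\quad\text{for every binary word }w=w_1\cdots w_k,
\end{equation}
where $P_w=P_{w_k}\cdots P_{w_1}$. Add a nonaccepting initial state from which both letters lead to the old initial distribution. This preserves \eqref{eq:pfa} and makes the first letter irrelevant. We may thus work with 19 states and assume that, if \eqref{eq:pfa} fails, it fails for a word beginning with $1$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:undecidable}(a):}
\emph{The device.} Use 21 lines, and call their populations $c$, $u=(u_1,\dots,u_{19})$ and $v$. These letters denote the values at detuning $x$, and primes denote the values at $x/2$. Each line drives one pair of qubits with detuning $x$ and one pair with detuning $x/2$. Every pair starts in $\ket{01}$. One more qubit, the readout, is on line $c$, has detuning $x$ and starts in $\ket0$. There are $4\cdot21+1=85$ qubits in total.

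\smallskip
\emph{The observable.} For $U\in SU(2)$ with $q=|\bra0U\ket0|^2$,
\[
\bra{01}U\otimes U\ket{01}=q,\qquad(\bra{01}-\bra{10})\,U\otimes U\ket{01}=1 .
\]
Let $\Psi(x)$ be the final state of the 42 pairs. By taking tensor products, any rational polynomial of degree at most one in each of the 42 populations can be written as $\braket{\phi|\Psi(x)}$ with a computable rational vector $\phi$. Define
\[
\mathcal T_{c,c'}(u')=cc'\,b+(1-c)c'\,P_1u'+(1-c)(1-c')\,P_0u'+c(1-c')\,u',
\]
and consider the 20 scalar equations
\begin{equation}\label{eq:constraints}
u-\mathcal T_{c,c'}(u')=0,\qquad \ell\cdot u+v-\lambda=0 .
\end{equation}
Their left sides $E_1,\dots,E_{20}$ are polynomials of this kind. Let $\phi_1,\dots,\phi_{20}$ be the corresponding vectors, and set
\[
\mu^{-1}=\sum_e\|\phi_e\|^2,\qquad Q=\mu\sum_e\ket{\phi_e}\!\bra{\phi_e},\qquad M=\sigma_{\rm z}\otimes(I-Q),
\]
with $\sigma_{\rm z}$ acting on the readout. The matrix $Q$ is positive semidefinite, has trace one and has a nonzero kernel. Hence $\Lambda=[-1,1]$, and
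\begin{equation}\label{eq:output}
f_\Theta(x)=(2c-1)\Big(1-\mu\sum_eE_e^2\Big),
\end{equation}
where the second factor lies in $[0,1]$.

\smallskip
\emph{If \eqref{eq:pfa} holds, the model is uniformly expressive.} It suffices to treat continuous $f:[-1,1]\to[-1,1]$ that are constant on $[-2^{-L},2^{-L}]$ for some integer $L\geq1$. Put $c(x)=(1+f(x))/2$ and $\mathcal T(x)=\mathcal T_{c(x),c(x/2)}$.

Let $\Omega$ be the closed convex hull of all the $P_wb$. It consists of probability vectors $u$ with $\ell\cdot u\le\lambda$. The map $\mathcal T(x)$ is a convex combination of four affine maps that preserve $\Omega$, so it preserves $\Omega$ too. By Brouwer's theorem, $\mathcal T(0)$ has a fixed point $u_*\in\Omega$. Define
\[
u(x)=\mathcal T(x)\circ\mathcal T(x/2)\circ\dots\circ\mathcal T(x/2^{L-1})(u_*),\qquad v(x)=\lambda-\ell\cdot u(x).
\]
These profiles are continuous and have entries in $[0,1]$. Since $\mathcal T(x/2^L)=\mathcal T(0)$ fixes $u_*$, we have $u(x)=\mathcal T(x)(u(x/2))$. Thus \eqref{eq:constraints} holds at every $x$, and the right side of \eqref{eq:output} equals $f$. Pulses approximate these profiles uniformly, so their outputs converge uniformly to $f$.

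\smallskip
\emph{If \eqref{eq:pfa} fails, the model is not expressive.} Take a word $w$ beginning with $1$ such that $\ell\cdot P_wb>\lambda$. Replace each letter $1$ by $10$, keep each letter $0$, and put one further $1$ in front. Call the resulting string $c_0c_1\cdots c_L$. Consider the data set
\[
x_i=2^{i-L},\qquad y_i=2c_i-1,\qquad 0\le i\le L .
\]
Suppose that it can be fitted to arbitrary accuracy. Pass to a sequence of pulses along which all the populations involved converge. Since $|y_i|=1$, equation \eqref{eq:output} forces the limits to satisfy $c(x_i)=c_i$ and \eqref{eq:constraints} at every $x_i$.

The primed variables at $x_i$ are the unprimed variables at $x_{i-1}$. The initial pair $(c_0,c_1)=(1,1)$ gives $u(x_1)=b$. Afterwards, the pairs $(c_{i-1},c_i)=(1,0)$, $(0,0)$ and $(0,1)$ apply $P_1$, $P_0$ and the identity, respectively. Hence $u(x_L)=P_wb$, and $v(x_L)=\lambda-\ell\cdot P_wb<0$. This is impossible for a population. By Theorem~\ref{thm:interpolation}, the model is not expressive.

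An algorithm distinguishing the two cases would therefore decide \eqref{eq:pfa}.\hfill$\square$

\subsection{The effect of a trainable gain}

The preceding proof uses labels at the ends of $\Lambda$, which a gain allows the model to avoid. The next reduction uses only the sign of the output. It relies on Berger's theorem that no algorithm decides whether a finite set of Wang tiles (unit squares with colored edges) tiles the plane~\cite{berger}. Tilings were used in a related way by Kari for the surjectivity of cellular automata~\cite{kari}.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:undecidable}(b):}
Encode the tiles by strings of $r\geq1$ bits. Use $r$ lines, each driving three qubits with detunings $x$, $2x$ and $3x$. Add a readout qubit with detuning $x$ on its own line, with population $c(x)$. All qubits start in $\ket0$.

Call a string of $3r$ bits \emph{valid} if its three blocks encode tiles, and the second and third tiles fit to the right of and above the first. We may assume that a valid string exists. Let $\Pi$ project onto the valid strings, and put
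\[
M=\ket0\!\bra0\otimes\Pi-(1-2^{-3r})I,\qquad f_\Theta(x)=c(x)\langle\Pi\rangle_x-1+2^{-3r}.
\]

Suppose that a tiling exists, and let $\beta=\log_23$. Apply Rokhlin's lemma~\cite{halmos} to the irrational rotation by $\beta$. For every $L$, it gives a measurable $B\subset[0,1)$ such that the sets $B+b\beta$ modulo $1$, $0\le b<L$, are disjoint and cover all but measure $1/L$. Let the populations at detuning $y$ encode the tile at position $(a,b)$ whenever
\[
\log_2|y|\in B+a+b\beta,\qquad a\in\mathbb Z,\ 0\le b<L,
\]
and a fixed tile elsewhere. Then $\langle\Pi\rangle_x=1$ unless $\log_2|x|$ modulo $1$ lies in a set of measure at most $2/L$. These exceptional $x\in[-1,1]$ have measure $O(1/L)$. Since $c$ is arbitrary, the model is expressive. As $0$ is interior to $\Lambda$, it is also expressive with gain.

Conversely, suppose that the model is expressive with gain. Choose scaled outputs converging almost everywhere to $f(x)=x$, with all gains of the same sign. Given $L$, pick $x$ of that sign, with $0<|x|<6^{-L}$, such that convergence holds at all the points $2^a3^bx$, $0\le a,b<L$. Some output $f_\Theta$ is then positive at all of them.

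For this pulse, round each qubit to its more likely outcome, breaking ties in favor of $0$. The result depends only on the line and the detuning, so it assigns a string $\tau(y)$ of $r$ bits to each detuning $y$. At input $y$, the outcome $(\tau(y),\tau(2y),\tau(3y))$ has probability at least $2^{-3r}$. If $f_\Theta(y)>0$, the invalid outcomes have total probability less than $2^{-3r}$, so this outcome is valid. Hence $(a,b)\mapsto\tau(2^a3^bx)$ tiles an $L\times L$ square. This holds for every $L$, and compactness gives a tiling of the plane.\hfill$\square$

\section{Concluding remarks}\label{sec:conclusion}

We have given the design question of Ref.~\cite{source} an answer in two parts. For scale-rigid models, which include all separately encoded models with a simple Lie algebra, the outputs at the $2^m$ corners of the domain determine exactly which functions can be approximated. Expressive models in this class can therefore be recognized by an algorithm. For general models no algorithm exists, and a single dilation by $2$ is enough to cause this. In particular, no computable refinement of the rank condition or of the Dyson-series condition can characterize expressivity.

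Several questions remain. Our positive results concern the mean squared loss, assume (A1) and (A2), and give no bound on the pulse duration. A criterion in the uniform norm would also have to account for inputs, such as $x=0$, where the Lie algebra shrinks. We have not determined whether Theorem~\ref{thm:conjecture}(a) holds without scale rigidity. Finally, our undecidability proofs use many-qubit observables, and it would be useful to know whether expressivity is decidable for all models with $iM\in\g$.

\end{document}
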